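# The Student law of Gaussian linear regression from one change of variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider linear regression with $N$ independent samples of $d\le N$ centred Gaussian covariates of non-singular covariance, and with independent Gaussian noise. The maximum likelihood estimator is then known to follow a multivariate Student law with $N+1-d$ degrees of freedom. We prove this in a few lines, by one linear substitution in the integral over the data matrix. Neither the Wishart distribution nor rotation invariance is needed. The distribution of the square error follows, with tail bounds that are exponentially small when $d/N\in(0,1)$ is fixed and the covariance eigenvalues stay away from zero. We also give short derivations of the mean and variance of the free energy for Gaussian noise and, in ridge regression, Gaussian true parameters.

PACS numbers: 02.50.Sk, 02.50.Tt, 05.10.-a

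An inference problem can be viewed as a disordered system, whose energy is the negative log-posterior and whose disorder is the data. This view has been productive when the number of parameters is comparable to the number of samples [1, 2]. Its replica calculations, used for overfitting [3] and recently for large deviations of the training loss [4], are not rigorous, so models that can be solved at finite size are valuable as tests.

Mozeika et al. [5] gave such a solution for linear regression. Its central result, on which their analysis of the estimation error rests, is that the maximum likelihood (ML) estimator has a multivariate Student distribution for Gaussian data. This law goes back to Kshirsagar [6] and Dickey [7], and it also governs Gaussian sketching [8].

Two proofs are standard. The first, followed in [3, 5, 8], averages a Gaussian over the Wishart distribution, whose density must be derived beforehand. The second is the shortest earlier proof known to us, and rests on the argument behind Theorem 3.2.12 of [9]. One whitens the covariates and rotates a given linear combination of the estimator onto one coordinate. One then writes its conditional variance as a Schur complement, identifies that complement as a $\chi^2$ variable, and recovers the joint law by the Cramér–Wold theorem. A gamma integral finally gives the density.

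In this article all the steps before that gamma integral are replaced by one substitution and a rank-one determinant. The substitution is an old device: it gives the scale dependence of the Wishart normalisation [9], and Feinberg [10] used a rescaling of this kind for square random linear systems. Our observation is that, applied to the rectangular data matrix before the sample covariance is formed, it is the whole proof. We then recover the accompanying formulae of [5], with some corrections. Equations of [5] are numbered as in its version of September 29, 2020.

Let the data be generated by
$$
t=Z\theta_0/\sqrt d+\epsilon,\qquad \epsilon\sim\mathcal N(0,\sigma_0^2I_N),\qquad \sigma_0>0, \tag{1}
$$
where the $N\times d$ matrix $Z$, with rows $z_i$, is independent of $\epsilon$. We write $\zeta=d/N$ and $C=Z^TZ/N$, and use $|\cdot|$ for determinants and $\langle\cdot\rangle$ for averages. For fixed $\sigma^2>0$ and $\eta\ge0$, the energy and the conditional free energy at inverse temperature $\beta$ are
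$$
E(\theta)=\frac{\|t-Z\theta/\sqrt d\|^2}{2\sigma^2}+\frac\eta2\|\theta\|^2,\qquad
F_{\beta,\sigma^2}=-\frac1\beta\log\int d\theta\,e^{-\beta E(\theta)}. \tag{2}
$$
The ground state $\hat\theta$ is the maximum a posteriori (MAP) estimator for $\eta>0$. For $\eta=0$, where we require $Z$ to have rank $d$, it is the ML estimator. We put $\gamma=\zeta\sigma^2\eta$, and $(N,d)\to\infty$ means that $\zeta$ is held fixed. The results are stated next and proved in the appendices.

**Distribution of the MAP estimator**—Given $Z$, the estimator is Gaussian:
$$
\hat\theta\,|\,Z\sim\mathcal N\big((C+\gamma I_d)^{-1}C\theta_0,\ \zeta\sigma_0^2(C+\gamma I_d)^{-2}C\big). \tag{3}
$$
Averaging over $Z$ gives the mixtures (33) and (34) of [5].

**Distribution of the ML estimator**—The main result is the following.

*Theorem.* Let $\eta=0$ and $N\ge d\ge1$, and put $\nu=N+1-d$. Let the rows of $Z$ be independent $\mathcal N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. Then $\hat\theta$ has the density
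$$
P(\hat\theta)=\frac{\Gamma\left(\frac{N+1}2\right)}{\Gamma\left(\frac\nu2\right)}
\left|\frac{\Sigma}{\pi d\sigma_0^2}\right|^{1/2}
\left[1+\frac{(\hat\theta-\theta_0)^T\Sigma(\hat\theta-\theta_0)}{d\sigma_0^2}\right]^{-\frac{N+1}2}. \tag{4}
$$
Equivalently, for independent $g\sim\mathcal N(0,I_d)$ and $Q\sim\chi^2_\nu$,
$$
\hat\theta\overset{\rm law}{=}\theta_0+\sigma_0\sqrt{d/Q}\;\Sigma^{-1/2}g. \tag{5}
$$

Since $(1-\zeta+1/N)/(\nu\zeta)=1/d$, the density (4) is Eq. (35) of [5]. The complete proof is Appendix B 1.

By (5), the covariance of $\hat\theta$ is $\zeta\sigma_0^2\Sigma^{-1}/(1-\zeta-1/N)$ when $\nu>2$. For $(N,d)\to\infty$ with $\zeta<1$ we have $Q/\nu\to1$ in probability. Any fixed set of components of $\hat\theta-\theta_0$ therefore becomes Gaussian, provided the corresponding block of $\Sigma^{-1}$ converges.

**Fluctuations of the noise estimator**—Let $\eta=0$, and let $Z$ have any distribution with rank $d<N$. The estimator $\hat\sigma^2=\|t-Z\hat\theta/\sqrt d\|^2/N$ satisfies
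$$
\frac{N\hat\sigma^2}{\sigma_0^2}\sim\chi^2_{N-d},\qquad
\langle\hat\sigma^2\rangle=\sigma_0^2(1-\zeta),\qquad
{\rm Var}(\hat\sigma^2)=\frac{2\sigma_0^4(1-\zeta)}N. \tag{6}
$$
With $\psi(v)=-v-\log(1-v)$ and $0<u<1$, we have
$$
{\rm Prob}\big[\,|\hat\sigma^2/\langle\hat\sigma^2\rangle-1|\ge u\,\big]\le
e^{-(N-d)\psi(u)/2}+e^{-(N-d)\psi(-u)/2}, \tag{7}
$$
which is Eq. (42) of [5].

**Fluctuations of the square error**—Assume the hypotheses of the theorem. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\Sigma$, and put $a_\ell=\sigma_0^2/\lambda_\ell$. The mean square error (MSE) $M=\|\hat\theta-\theta_0\|^2/d$ obeys
$$
M\overset{\rm law}{=}\frac1Q\sum_{\ell=1}^d a_\ell g_\ell^2,\qquad
\big\langle e^{i\alpha dM}\big\rangle=\Big\langle\prod_{\ell=1}^d\big(1-2i\alpha d\,a_\ell/Q\big)^{-1/2}\Big\rangle_Q \tag{8}
$$
for real $\alpha$. Putting $Q=\nu\omega$ gives Eq. (45) of [5]. For $\nu>2$ and $\nu>4$ respectively,
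$$
\mu=\langle M\rangle=\frac{\sigma_0^2\,{\rm Tr}\,\Sigma^{-1}}{\nu-2},\qquad
{\rm Var}(M)=\frac{2\sigma_0^4}{(\nu-2)(\nu-4)}\left[{\rm Tr}\,\Sigma^{-2}+\frac{({\rm Tr}\,\Sigma^{-1})^2}{\nu-2}\right]. \tag{9}
$$
The last term is missing from Eq. (48) of [5], although it can be as large as the first. The criterion for self-averaging is unaffected. For $\zeta<1$, the variance vanishes as $(N,d)\to\infty$ exactly when ${\rm Tr}\,\Sigma^{-2}/d^2\to0$.

To describe the tails, put $m=\nu^{-1}\sum_\ell a_\ell$, $m_1=da_1/\nu$, $\kappa=d/(N+1)$ and
$$
\Phi(r)=\tfrac12\big[\log(1-\kappa+\kappa r)-\kappa\log r\big],\qquad r>0 .
$$
This function is positive for $r\ne1$. For every finite $N\ge d$,
$$
\begin{aligned}
{\rm Prob}[M\ge m+\delta]&\le e^{-(N+1)\Phi(1+\delta/m_1)} &&(\delta>0),\\
{\rm Prob}[M\le m-\delta]&\le e^{-(N+1)\Phi(1-\delta/m_1)} &&(0<\delta<m).
\end{aligned} \tag{10}
$$
Suppose now that $\zeta<1$ is fixed and $\lambda_1$ stays bounded away from zero. Then for every $\delta>0$ there is $c>0$ such that, for large $N$,
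$$
{\rm Prob}\big[\,|M-\mu|\ge\delta\,\big]\le2e^{-cN}. \tag{11}
$$
This gives the exponential bound (49) of [5], without the restrictions on $\delta$ imposed there. Some condition on $\lambda_1$ is necessary: for $\Sigma={\rm diag}(1/d,1,\dots,1)$, the term $\ell=1$ in (8) has fluctuations of order one.

**Mean and variance of the free energy**—For $\eta>0$, let $\theta_0\sim\mathcal N(0,S^2I_d)$ be independent of $Z$ and $\epsilon$. For $\eta=0$, let $\theta_0$ be arbitrary. Define
$$
w(y)=\frac{\gamma\sigma_0^2+S^2\sigma^2\eta\,y}{y+\gamma},\qquad
h(y)=\frac{w(y)}{2\sigma^2}+\frac1{2\beta}\log\frac{\beta(y+\gamma)}{2\pi\zeta\sigma^2},
$$
so that $w=0$ in ML inference. Let $\overline f=d^{-1}\sum_\ell f(y_\ell)$ denote the average of $f$ over the eigenvalues $y_\ell$ of $C$. For any distribution of $Z$ under which $\overline h$ has finite variance,
$$
\frac{\langle F_{\beta,\sigma^2}\rangle}N=\frac{(1-\zeta)\sigma_0^2}{2\sigma^2}+\zeta\langle\overline h\rangle,\qquad
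{\rm Var}\Big(\frac{F_{\beta,\sigma^2}}N\Big)=\zeta^2\,{\rm Var}(\overline h)+\frac{(1-\zeta)\sigma_0^4+\zeta\langle\overline{w^2}\rangle}{2\sigma^4N}. \tag{12}
$$
Since $w$ is bounded, the last term is $O(1/N)$. The free energy density is thus self-averaging exactly when the spectral average $\overline h$ is.

For $\eta=0$, the formulae (12) are Eqs. (52) and (54) of [5]. For $\eta>0$ they give Eqs. (58) and (59), except that the energy–entropy cross term has the opposite sign to the one printed in (59).

The means in (6) and (12) use only the first two moments of $\epsilon$ and $\theta_0$. The variances need more, although [5] states them without a Gaussian hypothesis. Indeed, multiplying $\epsilon$ by an independent scalar of unit second moment preserves its covariance but in general destroys self-averaging.

**Free energy density of ML inference**—Assume the hypotheses of the theorem, with $\Sigma=I_d$ and $\zeta<1$. With a flat prior on $\sigma^2$, the density studied in [5] is
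$$
f_\beta=\inf_{\sigma^2>0}\Big[F_{\beta,\sigma^2}/N+\tfrac12\log(2\pi\sigma^2)\Big].
$$
It equals $-\infty$ for $\beta<\zeta$. For $\beta\ge\zeta$, with $0\log0=0$, it converges in mean square as $(N,d)\to\infty$ to
$$
\frac{\beta-\zeta}{2\beta}\log\frac{2\pi\sigma_0^2(1-\zeta)}{\beta-\zeta}+\frac{1+\log\beta}2-\frac{\zeta\log\zeta+(1-\zeta)\log(1-\zeta)+2\zeta}{2\beta}. \tag{13}
$$
This is Eq. (56) of [5], obtained here without the Marchenko–Pastur law.

**Summary**—For Gaussian data, the density of the ML estimator is an integral over the data matrix in which the estimator enters only through one quadratic form. Scaling that form away gives the Student law for every $N\ge d$ and every non-singular covariance. The exponent $N+1$ counts one determinant for each sample and one for the normalisation of the conditional Gaussian. The statistics of the MSE, the ML noise estimator and the free energy then reduce to computations with independent $\chi^2$ variables. We have not treated the iteration for the MAP noise estimator in Appendix G of [5], on which none of these results depends.

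## Appendix A: Gaussian facts

The ground state of (2) is linear in the noise:
$$
\hat\theta=(C+\gamma I_d)^{-1}\big(C\theta_0+\zeta Z^T\epsilon/\sqrt d\big). \tag{A1}
$$
Given $Z$, the vector $\zeta Z^T\epsilon/\sqrt d$ is centred Gaussian with covariance $\zeta\sigma_0^2C$. This proves (3).

A variable $Q\sim\chi^2_n$ is a sum of $n$ independent squared standard Gaussians. Its density is $q^{n/2-1}e^{-q/2}/[2^{n/2}\Gamma(n/2)]$, its mean is $n$ and its variance is $2n$. Euler's gamma integral gives
$$
\langle e^{sQ/2}\rangle=(1-s)^{-n/2},\qquad \langle Q^{-1}\rangle=\frac1{n-2},\qquad \langle Q^{-2}\rangle=\frac1{(n-2)(n-4)}, \tag{A2}
$$
for ${\rm Re}\,s<1$, $n>2$ and $n>4$ respectively.

## Appendix B: Distribution of the ML estimator

### 1. Proof of the theorem

Almost surely $Z$ has rank $d$. Given $Z$, the rescaled error
$$
x=\frac{\hat\theta-\theta_0}{\sigma_0\sqrt d}=(Z^TZ)^{-1}Z^T\epsilon/\sigma_0
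$$
is $\mathcal N(0,(Z^TZ)^{-1})$, with density $(2\pi)^{-d/2}|Z^TZ|^{1/2}e^{-\frac12\sum_i(z_i\cdot x)^2}$. Average this over the rows of $Z$. Up to factors independent of $x$,
$$
p(x)\propto\int dZ\,|Z^TZ|^{1/2}\,e^{-\frac12\sum_iz_i^TAz_i},\qquad A=\Sigma^{-1}+xx^T. \tag{B1}
$$
Substitute $Z=YA^{-1/2}$. Each of the $N$ rows contributes a Jacobian $|A|^{-1/2}$, the factor $|Z^TZ|^{1/2}$ contributes one more, and the remaining integral over $Y$ does not involve $x$. Since $|A|=(1+x^T\Sigma x)/|\Sigma|$,
$$
p(x)\propto|A|^{-\frac{N+1}2}\propto(1+x^T\Sigma x)^{-\frac{N+1}2}. \tag{B2}
$$
This is the Student law. To fix its constant, condition on $Q$ to find that $\Sigma^{-1/2}g/\sqrt Q$ has the density
$$
\int_0^\infty dq\,\frac{q^{\nu/2-1}e^{-q/2}}{2^{\nu/2}\Gamma(\frac\nu2)}\Big(\frac q{2\pi}\Big)^{d/2}|\Sigma|^{1/2}e^{-\frac q2x^T\Sigma x}
=\frac{\Gamma(\frac{N+1}2)\,|\Sigma|^{1/2}}{\Gamma(\frac\nu2)\,\pi^{d/2}}\,(1+x^T\Sigma x)^{-\frac{N+1}2}. \tag{B3}
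$$
Proportional probability densities are equal, which proves (4) and (5). ∎

### 2. A geometric remark

The representation (5) can also be obtained without any integration. This remark is not used elsewhere. It extends to $N>d$ the familiar null-vector explanation of the Cauchy law for a square random linear system.

Take $\Sigma=I_d$, and put $Z^+=(Z^TZ)^{-1}Z^T$ and $\Pi=I_N-ZZ^+$. Append to $Z$ an independent $N\times\nu$ matrix $B$ of standard Gaussians. The kernel of the $N\times(N+1)$ matrix $(Z,B)$ is almost surely a line, and its law is rotation invariant. A unit vector $(v_1,v_2)$ on this line, oriented by a fair coin, is uniform on the sphere. Hence $v_1/\|v_2\|$ has the law of $g/\sqrt Q$.

From $Zv_1+Bv_2=0$ we get $v_1/\|v_2\|=-Z^+Bn$, where $n=v_2/\|v_2\|$ spans the kernel of $\Pi B$. Given $Z$, the Gaussian matrix $Z^+B$ is independent of $\Pi B$, because $Z^+\Pi=0$. It is therefore independent of $n$. So, given $Z$, the vector $v_1/\|v_2\|$ is $\mathcal N(0,(Z^TZ)^{-1})$, just as $x$ is.

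## Appendix C: Fluctuations of the noise estimator

The residual is $t-Z\hat\theta/\sqrt d=\Pi\epsilon$, where $\Pi=I_N-Z(Z^TZ)^{-1}Z^T$ is an orthogonal projector of rank $N-d$. In an eigenbasis of $\Pi$ this gives (6).

For $Q\sim\chi^2_n$ and $r=1\pm u$, put $s=1-1/r$. Markov's inequality and (A2) give
$$
{\rm Prob}[s(Q-nr)\ge0]\le(1-s)^{-n/2}e^{-snr/2}=e^{-n\psi(1-r)/2}.
$$
Taking $n=N-d$ and adding the two cases proves (7).

## Appendix D: Fluctuations of the square error

### 1. Characteristic function and moments

Writing (5) in an eigenbasis of $\Sigma$ gives the first part of (8). Conditioning on $Q$ and using (A2) gives the second.

The numerator $\sum_\ell a_\ell g_\ell^2$ is independent of $Q$. Its mean is $\sum_\ell a_\ell$, and its second moment is $(\sum_\ell a_\ell)^2+2\sum_\ell a_\ell^2$. Multiplying by the inverse moments in (A2) gives (9). The self-averaging criterion follows from $({\rm Tr}\,\Sigma^{-1})^2\le d\,{\rm Tr}\,\Sigma^{-2}$.

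### 2. Tail bounds

By (8), $M$ has only finitely many moments, so its moment generating function is infinite at every positive argument. We therefore clear the denominator before applying the usual Chernoff argument.

Let $\delta\neq0$ have either sign, with $b=m+\delta>0$. Put
$$
b_1=m_1+\delta\ge b,\qquad r=\frac{b_1}{m_1},\qquad s=\frac{(1-\kappa)(r-1)}{ra_1}.
$$
Then $s$ has the sign of $\delta$, and
$$
1-sa_1=\frac{1-\kappa+\kappa r}r>0,\qquad 1+sb_1=1-\kappa+\kappa r>0. \tag{D1}
$$
Consequently $1-sa_\ell>0$ for all $\ell$, and $1+sb>0$.

Both events in (10) take the form $s(\sum_\ell a_\ell g_\ell^2-bQ)\ge0$. By Markov's inequality and (A2), the probability $P$ of this event satisfies
$$
\begin{aligned}
2\log P&\le-\sum_\ell\log(1-sa_\ell)-\nu\log(1+sb)\\
&=\sum_\ell\psi(sa_\ell)+\nu\psi(-sb)-s\nu\delta\\
&\le d\,\psi(sa_1)+\nu\psi(-sb_1)-s\nu\delta\\
&=-d\log(1-sa_1)-\nu\log(1+sb_1)=-2(N+1)\Phi(r).
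\end{aligned}
$$
The second inequality holds because $\psi(v)$ increases as $v$ moves away from zero in either direction. The last equality is (D1). This proves (10).

Finally, $\Phi(1)=0$, and $\Phi'(r)=\kappa(1-\kappa)(r-1)/[2r(1-\kappa+\kappa r)]$ has the sign of $r-1$. Under the assumptions of (11), $\kappa\to\zeta\in(0,1)$, the scale $m_1$ is bounded, and $\mu-m=2m/(\nu-2)\to0$. For large $N$, the event $|M-\mu|\ge\delta$ thus implies $|M-m|\ge\delta/2$, and (10) gives (11). The lower tail has probability zero when $\delta/2\ge m$.

## Appendix E: Free energy

### 1. Mean and variance

Put $X=Z/\sqrt d$ and $R=I_N-X(X^TX+\sigma^2\eta I_d)^{-1}X^T$. The Gaussian integral in (2) gives
$$
F_{\beta,\sigma^2}=\frac{t^TRt}{2\sigma^2}+\frac1{2\beta}\sum_{\ell=1}^d\log\frac{\beta(y_\ell+\gamma)}{2\pi\zeta\sigma^2}. \tag{E1}
$$

Let $\eta>0$. Given $Z$, the vector $t$ is centred Gaussian with covariance $\sigma_0^2I_N+S^2XX^T$. On an eigenvector of $XX^T$ with eigenvalue $y/\zeta$, this covariance equals $\sigma_0^2+S^2y/\zeta$ and $R$ equals $\gamma/(y+\gamma)$. Their product is $w(y)$.

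Hence, given $Z$, the form $t^TRt$ is a sum of independent $\chi^2_1$ variables with weights $w_1,\dots,w_N$. The matrices $XX^T$ and $X^TX$ share their nonzero eigenvalues, and $w(0)=\sigma_0^2$. Whichever of $N$ and $d$ is larger, we therefore have
$$
\sum_{i=1}^Nw_i^k=(N-d)\sigma_0^{2k}+d\,\overline{w^k},\qquad k=1,2. \tag{E2}
$$
For $\eta=0$ we have $t^TRt=\|\Pi\epsilon\|^2$, so (E2) holds with $w=0$. In both cases
$$
\langle F_{\beta,\sigma^2}\,|\,Z\rangle=\frac{(N-d)\sigma_0^2}{2\sigma^2}+d\,\overline h,\qquad
{\rm Var}(F_{\beta,\sigma^2}\,|\,Z)=\frac{(N-d)\sigma_0^4+d\,\overline{w^2}}{2\sigma^4}.
$$
Averaging over $Z$ and using the law of total variance gives (12).

### 2. The ML limit

For $\eta=0$, (E1) becomes
$$
\frac{F_{\beta,\sigma^2}}N+\frac12\log(2\pi\sigma^2)=\frac{\hat\sigma^2}{2\sigma^2}+\frac{\beta-\zeta}{2\beta}\log(2\pi\sigma^2)+\frac\zeta{2\beta}\log\frac\beta\zeta+\frac{\log|C|}{2\beta N}.
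$$
For $\beta<\zeta$ this tends to $-\infty$ as $\sigma^2\to\infty$. For $\beta>\zeta$ it is minimal at $\sigma^2=\beta\hat\sigma^2/(\beta-\zeta)$, where
$$
f_\beta=\frac{\beta-\zeta}{2\beta}\log\frac{2\pi e\beta\hat\sigma^2}{\beta-\zeta}+\frac\zeta{2\beta}\log\frac\beta\zeta+\frac{\log|C|}{2\beta N}. \tag{E3}
$$
At $\beta=\zeta$ the infimum is (E3) without its first term.

By Gram–Schmidt, $|Z^TZ|$ is the product of the squared distances of each column from the span of the preceding ones. For $\Sigma=I_d$ these are independent variables $\chi^2_N,\dots,\chi^2_{N-d+1}$, as in Bartlett's decomposition [9].

The mean and the variance of $\log(\chi^2_n/n)$ are both $O(1/n)$, and here $n\ge(1-\zeta)N$. Thus, in mean square,
$$
\frac{\log|C|}N\to\int_0^\zeta du\,\log(1-u)=-\zeta-(1-\zeta)\log(1-\zeta),\qquad
\log\hat\sigma^2\to\log[\sigma_0^2(1-\zeta)].
$$
Inserting these limits in (E3) gives (13).

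---

[1] M. Advani and S. Ganguli, Phys. Rev. X **6**, 031034 (2016).

[2] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, Proc. Natl. Acad. Sci. USA **116**, 5451 (2019).

[3] A. C. C. Coolen, M. Sheikh, A. Mozeika, F. Aguirre-Lopez, and F. Antenucci, J. Phys. A **53**, 365001 (2020).

[4] S. Bartolucci, F. Caccioli, F. Caravelli, and P. Vivo, arXiv:2609.03111 (2026).

[5] A. Mozeika, M. Sheikh, F. Aguirre-Lopez, F. Antenucci, and A. C. C. Coolen, Phys. Rev. E **103**, 042142 (2021); arXiv:2009.13229.

[6] A. M. Kshirsagar, Proc. Cambridge Philos. Soc. **57**, 80 (1961).

[7] J. M. Dickey, Ann. Math. Statist. **38**, 511 (1967).

[8] D. Ahfock, W. J. Astle, and S. Richardson, Biometrika **108**, 283 (2021); arXiv:1706.03665.

[9] R. J. Muirhead, *Aspects of Multivariate Statistical Theory* (Wiley, 1982).

[10] J. Feinberg, J. Phys. A **37**, 6823 (2004); arXiv:math/0204312.
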